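# Removing Gaussian dependence from the inputs of monotone computer codes: complete positivity, latent dimension and nonlinear transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** Monotone reliability methods bound the failure probability of an increasing computer code after writing its $d$ inputs as an increasing function of independent variables. Bousquet asked which dependent inputs allow this. We treat Gaussian copulas with continuous marginals, allowing arbitrary nonlinear transformations, and obtain four results. First, if the number of independent variables is free, a representation exists if and only if the correlation matrix is completely positive. Otherwise the input law is not even a limit of representable laws. Second, the smallest common lower bound on the correlations that guarantees a representation is $1-(1+o(1))/(2\log d)$. Third, a representable input needs $(1+o(1))d^2/2$ independent variables in the worst case. Fourth, in some very large dimension, a nonsingular Gaussian law is the image of the standard one by an increasing homeomorphism, but by no increasing linear map. For invertible transformations of nonsingular inputs, an exact criterion is obtained when $d\le4$ or when the correlation graph is connected and triangle-free. The general invertible case remains open.

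**Keywords** Exceedance probability · Monotone code · Gaussian copula · Completely positive matrix · Positive association

## 1 Introduction

A safety study typically has to control a probability $p_f=P(G(X)\le0)$, where $G$ is a costly deterministic code and $X$ a random vector of $d$ inputs. When $G$ is increasing, a failing run shows that all smaller inputs fail, and a safe run shows that all larger inputs are safe. The Monotonous Reliability Method of de Rocquigny (2009), formalized by Bousquet (2010), derives bounds and estimators of $p_f$ from this observation.

That formalization is set in the unit cube, with independent uniform inputs. Independence and monotonicity also underlie the variance reduction of Latin hypercube sampling (McKay et al. 1979) and the splitting estimator of Ben Rached et al. (2019). Dependent inputs must first be written as $X=T(V)$ with $V$ uniform, in such a way that $G\circ T$ is still increasing.

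Bousquet postulates such a transformation in his Assumption 3. He gives a sufficient condition based on the Rosenblatt transform, reports another one due to Chen for normal copulas, and asks in his Section 5.2 for conditions on the copula. Conditions attached to one transformation leave the main question open: when they fail, could another transformation succeed?

The same question has arisen in probability. Increasing functions of independent variables are associated (Harris 1960, Esary et al. 1967), and Steif asked about the converse. Kahn (2022) disproved it for finitely many Bernoulli variables and Gladkov (2024) for limits of such representations, both with laws of finite support. A Gaussian vector is associated exactly when its correlations are nonnegative (Pitt 1982). Increasing *linear* maps produce only completely positive covariances, which form a smaller class from dimension five on. The question is therefore what nonlinear maps add.

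This article addresses that question for Gaussian copulas, the Nataf model of structural reliability. Nonlinear maps never enlarge the class of representable inputs, and they do not change the leading order of the worst-case number of variables. They can, however, make Assumption 3 true when every linear transformation fails.

Section 2 gives the definitions and a covariance decomposition. Section 3 deals with the existence of a representation and Section 4 with its dimension. A discussion ends the paper. Proofs are given in the appendices.

## 2 Monotone representations of the input

### 2.1 Definitions and standing assumptions

Vectors are ordered componentwise. *Increasing* means Borel and nondecreasing for this order. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Since the code is a black box, $T$ has to preserve the monotonicity of every increasing $G$. Taking the coordinate functions for $G$ shows that $T$ itself must be increasing.

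**Definition 1** For $m\le\infty$, a random vector $X\in\mathbb R^d$ is *$m$-representable* if it has the law of $T(V)$, where $V$ is uniform on $(0,1)^m$ and $T$ is increasing. It is *representable* if this holds for some $m$. The least such $m$ is its *latent dimension* $\ell(X)$. It is *invertibly representable* if one can take $m=d$ and $T$ one-to-one.

The last notion is Bousquet's Assumption 3, required for all increasing codes.

**Assumption 1** The marginal distribution functions $F_i$ of $X$ are continuous, and $(\Phi^{-1}(F_i(X_i)))_{i\le d}$ has law $\mathcal N(0,\Sigma)$.

Under this assumption, $X$ has any of the properties of Definition 1 exactly when $\mathcal N(0,\Sigma)$ has it. The *correlation graph* joins $i\ne j$ when $\Sigma_{ij}\ne0$.

**Definition 2** A matrix is *completely positive* if it equals $BB^\top$ with $B$ entrywise nonnegative. The least number of columns of $B$ is its *cp-rank*, denoted cpr.

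Completely positive matrices form a closed convex cone, and each set $\{\mathrm{cpr}\le m\}$ is closed. Carathéodory's theorem gives $\mathrm{cpr}\le d(d+1)/2$. See Berman and Shaked-Monderer (2003).

### 2.2 Covariances and limits

Let $V'$ be an independent copy of $V$. The *$k$-th increment* $I_k$ of $T$ is the change in $T(V)$ when the $k$-th coordinate moves from $\min(V_k,V_k')$ to $\max(V_k,V_k')$. Variable $k$ is *active* for component $i$ if $(I_k)_i$ is not almost surely zero.

**Lemma 1** *Let $T$ be increasing and square integrable, with $m\le\infty$. Suppose that each $I_k$ lies almost surely in a closed convex cone $K_k\subset\mathbb R_+^d$. Then there are random vectors $\Delta_k\in K_k$ such that*
$$\mathrm{Cov}\,T(V)=\sum_k E[\Delta_k\Delta_k^\top].\tag{1}$$
*In particular, $\mathrm{Cov}\,T(V)$ is always completely positive.*

This is Harris's argument applied to all components at once, and it is close to the induction of Gladkov (2024). An unpublished manuscript of Gladkov and Zimin, cited here from memory, studies such quadratic inequalities and may contain the last assertion for Bernoulli variables. No priority is claimed for that assertion.

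**Lemma 2** *Let $m<\infty$.*

*(a) The set of $m$-representable laws on $\mathbb R^d$ is weakly closed.*

*(b) If $m<d$, none of them has a density.*

*(c) If two components of an increasing square integrable $T$ are uncorrelated, no variable is active for both.*

## 3 Existence of a representation

### 3.1 An exact criterion

**Theorem 1** *Under Assumption 1, the following are equivalent:*

*(i) $X$ is a limit in law of representable vectors;*

*(ii) $X$ is representable;*

*(iii) $\Sigma$ is completely positive.*

*In that case $\ell(X)\le\mathrm{cpr}(\Sigma)$.*

Deciding representability from a rational Gaussian covariance is therefore NP-hard, because deciding complete positivity is (Dickinson and Gijben 2014). Low dimensions are simpler. For $d\le4$, every positive semidefinite matrix with nonnegative entries has cp-rank at most $d$ (Maxfield and Minc 1962), which gives the following.

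**Corollary 1** *Under Assumption 1, with $d\le4$ and $\Sigma$ nonsingular, $X$ is invertibly representable if and only if all entries of $\Sigma$ are nonnegative.*

*Example 1* Place five standard Gaussian inputs on a cycle, with correlation $\rho\ge0$ between neighbours and zero otherwise. The matrix is positive definite for $\rho<(\sqrt5-1)/2$.

For a triangle-free graph and $x\in\mathbb R_+^d$, one has $4\sum_{ij\text{ edge}}x_ix_j\le(\sum_i x_i)^2$ (Motzkin and Straus 1965). By Lemma 1, every square integrable representable vector in $\mathbb R^5$ thus satisfies
$$4\sum_{i\in\mathbb Z/5}\mathrm{Cov}(X_i,X_{i+1})\le\mathrm{Var}\sum_iX_i .\tag{2}$$
This forces $\rho\le1/2$. Conversely, $\Sigma=(1-2\rho)I+\rho\sum_i(e_i+e_{i+1})(e_i+e_{i+1})^\top$ is completely positive when $\rho\le1/2$.

For $\rho=0.6$ the input is associated but not representable. By (2), every increasing generator with unit variances misses some correlation by at least $0.05$.

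### 3.2 Strongly correlated inputs

Perfectly correlated inputs need a single variable, so one may expect strong correlations to ensure a representation. They do, but the required strength depends on the dimension. Let $\delta_d$ be the supremum of the $\delta\in[0,1]$ such that every Gaussian vector in $\mathbb R^d$ with all correlations at least $1-\delta$ is representable.

**Theorem 2** *As $d\to\infty$, $\delta_d\sim1/(2\log d)$. Moreover, under Assumption 1, $X$ is representable as soon as, for some $\alpha\in(0,1)$,*
$$\min_{i,j}\Sigma_{ij}\ge\frac1{1+b^2},\qquad b^2=\frac{1-\alpha}{2\log(6d/\alpha^2)}.\tag{3}$$

## 4 The number of independent variables

### 4.1 The worst case

Bousquet's experiments show that the deterministic bounds deteriorate quickly with the dimension of the uniform space. The latent dimension therefore matters, and it can be much larger than $d$.

**Proposition 1** *Under Assumption 1, let $\Sigma$ be nonsingular and completely positive, with a connected triangle-free correlation graph having $e$ edges. Then $\ell(X)=\max(d,e)$, and $X$ is invertibly representable if and only if $e\le d$.*

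**Theorem 3** *Let $\ell_d$ be the largest latent dimension of a representable nonsingular Gaussian vector in $\mathbb R^d$. Then $\ell_d=d$ for $d\le4$, and for every $d$,*
$$\max\Big\{d,\ \Big\lfloor\frac{d^2}4\Big\rfloor,\ \frac{d^2}2-4d^{3/2}\Big\}\le\ell_d\le\frac{d(d+1)}2 .$$
*In particular, for each $d\ge5$, some representable nonsingular Gaussian vector is not invertibly representable.*

The corresponding lower bounds for linear maps are due to Drew et al. (1994), for $\lfloor d^2/4\rfloor$, and to Bomze et al. (2015), for the order $d^2/2$. We use their ideas of triangle-free patterns and finitely generated faces. The new point is that the bounds hold against all increasing maps, including discontinuous ones.

### 4.2 A transformation that has to be nonlinear

The preceding results suggest that $\ell(X)=\mathrm{cpr}(\Sigma)$. Assumption 3 would then amount to finding a nonnegative square factor of $\Sigma$. This is false.

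**Theorem 4** *There exist $d$, a nonsingular $d\times d$ matrix $\Sigma$ with $\mathrm{cpr}(\Sigma)>d$, and an increasing Lipschitz homeomorphism of $\mathbb R^d$ that maps $\mathcal N(0,I)$ to $\mathcal N(0,\Sigma)$.*

For this input, Assumption 3 holds although the Nataf transformation fails with every square factor of $\Sigma$. The Rosenblatt transformation, which corresponds to a Cholesky factor, fails in every order.

In the construction, one variable carries many small noises at different frequencies, and so supplies a covariance of high rank. These noises are bounded and give the wrong tails. A radial correction repairs the tails, and its derivative is spread over many variables so that monotonicity survives. A final small transport makes the law exactly Gaussian.

## 5 Discussion

### 5.1 Main results

For a nonsingular Gaussian copula,
$$\mathrm{cpr}(\Sigma)=d\ \Rightarrow\ \text{invertibly representable}\ \Rightarrow\ \text{representable}\ \Rightarrow\ \text{associated}.$$
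The third property is equivalent to complete positivity. All four coincide for $d\le4$. In general each implication is strict, by Theorem 4, Theorem 3 and Example 1 respectively.

When no representation exists, dominance bounds remain valid in the physical space. Their computation then requires integrating the dependent law.

### 5.2 Remaining questions

We have no general criterion for invertible representability when $d\ge5$. The dimension produced by the proof of Theorem 4 is enormous, and we do not know whether the phenomenon occurs for $d=5$. For other copulas, Lemma 1 applied to increasing functions of $X$ gives necessary conditions, whose sufficiency is not claimed.

## A An auxiliary Gaussian transport

For even $r$, put $n=2^r$ and index the coordinates of $\mathbb R^n$ by $g\in\{-1,1\}^r$. Let $u_g=g/\sqrt n$, so that $\sum_gu_gu_g^\top=I$. Let $Q$ be the projection on the first $r/2$ coordinates of $\mathbb R^r$.

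**Proposition 2** *There is an even $r$ with the following property for all small $\varepsilon>0$. Let $\zeta\sim\mathcal N(0,I_n)$, and let $\tau$ be independent and uniform on $\mathbb R/\mathbb Z$. There is a Lipschitz map $M=(Y,S):\mathbb R^n\times\mathbb R/\mathbb Z\to\mathbb R^r\times\mathbb R^{n-r}$ such that:*

*(a) each $M(\cdot,\tau)$ is a homeomorphism, and $M(\zeta,\tau)\sim\mathcal N(0,(I-\varepsilon Q)^{-1})\otimes\mathcal N(0,I)$;*

*(b) all difference quotients of $Y$ in the variable $\zeta_g$ belong to*
$$D_g=\{\lambda u_g+e:\ |\lambda-1|\le2\varepsilon,\ |e|\le\varepsilon|u_g|/6\};$$

*(c) the conditional density $w(\tau\mid M)$ is jointly Lipschitz and lies between two positive constants.*

*Proof* Write points of $\mathbb R^n$ isometrically as $\zeta=(x,s)$, where $x=\sum_g\zeta_gu_g$ and $s$ is the component in the kernel of this map. Let $\partial_g$ denote differentiation in $\zeta_g$. Put $\eta=1/30$ and $\beta=\sqrt{r/3}$, and fix an even $r$ with
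$$22/\log(1+\beta)\le\eta/2.$$

Fix a smooth $\kappa:\mathbb R^r\to[0,1]$ that vanishes near $0$, equals $1$ outside the unit ball, and satisfies $|x||\nabla\kappa|\le\eta/2$. A slowly varying function of $\log|x|$ will do. Let $\chi$ be a dilate of $1-\kappa$ with $\sqrt r|\nabla\chi|\le\eta$. Implied constants may depend on $r,\kappa,\chi$.

**Step 1: the noise.** Let
$$\xi(\tau)=\sqrt2\,\big(\cos(2\pi\,3\tau),\dots,\cos(2\pi\,3^{r/2}\tau),0,\dots,0\big),\qquad\Lambda(x)=\log Ee^{\langle x,\xi\rangle}.$$
The vector $\xi$ has mean zero, covariance $Q$ and norm at most $\sqrt r$. Every product of distinct cosines in this list has mean zero. The inequality $e^{ay}\le\cosh a+y\sinh a$, for $|y|\le1$, therefore gives $0\le\Lambda(x)\le|x|^2$. By convexity, $|\nabla\Lambda(x)|\le4|x|$.

Set
$$\Lambda_0(x)=\Lambda(\chi(x)x),\qquad h_0(x)=\frac{\frac12\langle x,Qx\rangle-\Lambda_0(x)}{|x|^2}.$$
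Then $|\nabla\Lambda_0|\le8|x|$, $|h_0|\le1$ and $|\nabla h_0|\le11/|x|$. Hence
$$|h_0(x)-h_0(x')|\le22\min(1,|x-x'|/|x|).\tag{4}$$
The numerator of $h_0$ is smooth, is $O(|x|^3)$ at zero, and is quadratic outside a compact set. So $D^jh_0=O(|x|^{-j})$ for each $j$.

**Step 2: an extension with small partial derivatives.** Let $\|\zeta\|=\sum_g|u_g||\zeta_g|$. The triangle inequality and Khintchine's inequality give
$$\|(x,s)\|\ge|x|,\qquad\|(x,0)\|=\frac{\sqrt r}{n}\sum_g|\langle g,x\rangle|\ge\beta|x|.$$
On $\{x\ne0\}$, give a path the length $\int\|d\zeta\|/|x|$. After length $l$, the norm of the first block has grown by a factor at most $e^l$. A path of length $L$ from $(x,0)$ to $(x',0)$ therefore satisfies $\beta|x-x'|\le(e^L-1)|x|$. By (4) and convexity,
$$|h_0(x)-h_0(x')|\le22\min\Big(1,\frac{e^L-1}\beta\Big)\le\frac{22L}{\log(1+\beta)}\le\frac{\eta L}2 .$$
A real Lipschitz function on a subset of a metric space extends with the same constant (McShane 1934). After truncation, we obtain $\bar h$ with $\bar h(x,0)=h_0(x)$, $|\bar h|\le1$ and, almost everywhere, $|\partial_g\bar h|\le\eta|u_g|/(2|x|)$.

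To smooth it, take independent $\Xi,\Xi'$ with smooth densities supported in the unit balls, and set
$$h^\delta(x,s)=E\,\bar h(x+\delta|x|\Xi,\ s+\delta^2|x|\Xi').$$
Differentiating the kernel gives $D^jh^\delta=O_\delta(|x|^{-j})$. Differentiating $\bar h$ gives $|\partial_gh^\delta|\le(\eta/2+O(\delta))|u_g|/|x|$.

The discrepancy $h^\delta(x,0)-h_0(x)$ is $O(\delta)$, with gradient $O(\delta/|x|)$. Indeed, on the support of the kernel, replacing $\bar h(x',s')$ by $h_0(x')$ costs $O(\delta^2)$, while the $x$-gradient of the kernel has $L^1$ norm $O(1/(\delta|x|))$. The remaining term $Eh_0(x+\delta|x|\Xi)-h_0(x)$ is controlled by the bounds on $Dh_0$ and $D^2h_0$.

Fix $\delta$ small and subtract the discrepancy from $h^\delta$. This gives $h_1$ with
$$h_1(x,0)=h_0(x),\quad|h_1|\le2,\quad|\partial_gh_1|\le\eta|u_g|/|x|,\quad D^jh_1=O(|x|^{-j}).$$
For small $\rho>0$, the function $h=\kappa(x/\rho)h_1$ is smooth on $\mathbb R^n$, and
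$$|h|\le2,\qquad|x||\partial_gh|\le2\eta|u_g|.\tag{5}$$

Define the vector field
$$H(x,s)=\Big(h(x,s)\,x,\ -|x|^2\int_0^1(\nabla_sh)(x,\lambda s)\,d\lambda\Big).$$
It satisfies $D^jH=O_\rho((1+|x|)^{1-j})$ for $j\ge0$, and
$$\langle(x,s),H(x,s)\rangle=|x|^2h(x,0)=\tfrac12\langle x,Qx\rangle-\Lambda_0(x)+e_\rho(x).\tag{6}$$
Here $e_\rho$ is supported in $\{|x|\le\rho\}$. Since the numerator of $h_0$ vanishes to third order, $D^2e_\rho=O(\rho)$.

**Step 3: the law.** Put $\sigma=\sqrt\varepsilon$ and
$$M_1(x,s;\tau)=(x+\sigma\chi(\sigma x)\xi(\tau),\,s),\qquad M_2(\zeta)=\zeta+\sigma H(\sigma\zeta).$$
Their derivatives in $\zeta$ are $I+O_\rho(\varepsilon)$, so both are diffeomorphisms for small $\varepsilon$.

Given $\tau$, the density of $M_1$ at $(x,s)$, relative to $\mathcal N(0,I_n)$, is $a_\varepsilon(\sigma x,\tau)$, where
$$a_\varepsilon(p,\tau)=\frac{\exp\big(\chi(p')\langle p',\xi\rangle+\varepsilon\chi(p')^2|\xi|^2/2\big)}{1+\varepsilon\langle\nabla\chi(p'),\xi\rangle},\qquad p=p'+\varepsilon\chi(p')\xi .$$
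This function is positive and smooth in $(\varepsilon,p,\tau)$, including at $\varepsilon=0$. It equals $1$ for $p$ outside the support of $\chi$. Thus $\Lambda_\varepsilon=\log\int a_\varepsilon\,d\tau$ differs from $\Lambda_0$ by $O(\varepsilon)$ in $C^2$.

By the change of variables formula, the unconditional density of $M_2\circ M_1$ at $y$, relative to $\mathcal N(0,I_n)$, is $\exp R(\Theta(\sigma y))$. Here $\Theta=(\mathrm{id}+\varepsilon H)^{-1}$ and
$$R(x,s)=\langle(x,s),H\rangle+\Lambda_\varepsilon(x)+\frac\varepsilon2|H|^2-\log\det(I+\varepsilon DH).$$
Extend $Q$ by zero on the second block. By (6) and the bounds on $H$,
$$D^2R=Q+O(\rho)+O_\rho(\varepsilon),\qquad\nabla R=O_\rho(1+|x|).$$
Also $D\Theta=I+O_\rho(\varepsilon)$ and $D^2\Theta=O_\rho(\varepsilon/(1+|x|))$, where $x$ is the first block of $\Theta$. The negative logarithm of the Lebesgue density of $M_2\circ M_1$ therefore has Hessian
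$$I-\varepsilon Q+\varepsilon\big(O(\rho)+O_\rho(\varepsilon)\big),\tag{7}$$
uniformly on $\mathbb R^n$.

We use the theorem of Caffarelli (2000). If $e^{-f}$ and $e^{-f'}$ are probability densities with $D^2f\preceq bI$ and $D^2f'\succeq aI$, where $a,b>0$, then the Brenier map from the first to the second is $\sqrt{b/a}$-Lipschitz.

Suppose that $\|D^2f-I\|\le\theta<1$ in operator norm and that the target is standard Gaussian. The Brenier map is the gradient of a convex function. Applying the theorem to it and to its inverse shows that its derivative has eigenvalues in $[\sqrt{1-\theta},\sqrt{1+\theta}]$. It thus differs from the identity by a $\theta$-Lipschitz map.

After a linear change of variables, (7) yields a bi-Lipschitz homeomorphism $M_3$ that sends the law of $M_2\circ M_1$ to the law in (a), with
$$\mathrm{Lip}(M_3-\mathrm{id})\le\varepsilon\big(O(\rho)+O_\rho(\varepsilon)\big).$$
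Choose $\rho$ so that, for all small $\varepsilon$, this is at most $\eta\varepsilon|u_g|/2$. Then $M=M_3\circ M_2\circ M_1$ is Lipschitz and satisfies (a).

**Step 4: the remaining properties.** The first block of $\partial_g(M_2\circ M_1)$ is
$$u_g+\varepsilon\langle\nabla\chi,u_g\rangle\xi+\varepsilon(hu_g+x\,\partial_gh)+O_\rho(\varepsilon^2),$$
where $hu_g+x\,\partial_gh$ is evaluated at $\sigma M_1$. By (5), this is within $4\eta\varepsilon|u_g|$ of $(1+\varepsilon h)u_g$ for small $\varepsilon$. Difference quotients are averages of these derivatives. Since $M_2\circ M_1$ is $2$-Lipschitz in $\zeta$, composing with $M_3$ changes them by at most $\eta\varepsilon|u_g|$. As $5\eta=1/6$, (b) follows.

Finally, $w(\tau\mid M)=a_\varepsilon(\sigma x,\tau)e^{-\Lambda_\varepsilon(\sigma x)}$, where $x$ is the first block of $(M_3\circ M_2)^{-1}(M)$. This gives (c). ∎

## B Proofs of the results of the main text

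### Proof (Lemma 1)

Let $N_k=E[T(V)\mid V_1,\dots,V_k]$ and
$$\Delta_k=2^{-1/2}E[I_k\mid V_1,\dots,V_k,V_k'].$$
Then $\Delta_k\in K_k$. Up to a sign common to all components, $\sqrt2\Delta_k$ is the difference of two copies of $N_k$ that are independent given $V_1,\dots,V_{k-1}$. Hence
$$E[\Delta_k\Delta_k^\top]=E[(N_k-N_{k-1})(N_k-N_{k-1})^\top].$$
The martingale increments are orthogonal and $N_k\to T(V)$ in $L^2$, which proves (1). For the last assertion, take $K_k=\mathbb R_+^d$ and use that the completely positive cone is closed and convex. ∎

### Proof (Lemma 2)

Apply $\Phi$ to each component, so that $T$ takes values in $(0,1)^d$. Divide the latent cube into $k^m$ equal open cubes. They form at most $mk^{m-1}$ diagonal chains, and along each chain the oscillations of a component sum to at most $1$. The average oscillation of a component is thus at most $m/k$.

(a) This bound makes the family of increasing maps into $[0,1]^d$ precompact in $L^1$. Given a weakly convergent sequence of laws, extract representing maps that converge almost everywhere. Their upper limit is increasing and represents the limiting law. It takes values in $(0,1)^d$ almost everywhere, hence everywhere by monotonicity.

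(b) On at least half of the cubes, all oscillations are at most $2dm/k$. So probability at least $1/2$ is carried by a set of volume at most $k^m(2dm/k)^d$, which tends to zero.

(c) Return to the original $T$. If $k$ is active for $i$, the increasing function $E[T_i\mid V_k]$ is not almost surely constant. Two such functions of $V_k$ have positive covariance. Place $V_k$ first in (1). That covariance is then the first term, and the other terms are nonnegative. ∎

### Proof (Theorem 1 and Corollary 1)

If $\Sigma=BB^\top$ with $B$ nonnegative, take
$$T_i(v)=F_i^{-1}\Big(\Phi\Big(\sum_kB_{ik}\Phi^{-1}(v_k)\Big)\Big).\tag{8}$$
This proves (iii)⇒(ii) and the bound on $\ell(X)$. The implication (ii)⇒(i) is immediate.

Assume (i), with $X^{(j)}\to X$ in law. Let $f_i$ be $\Phi^{-1}\circ F_i$ truncated to $[-L,L]$, which is bounded, continuous and increasing. By Lemma 1, the covariance of $(f_i(X_i^{(j)}))_i$ is completely positive. Letting $j\to\infty$ and then $L\to\infty$ gives (iii).

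If $B$ is square and invertible, (8) is one-to-one, because the quantile function of a continuous distribution function is strictly increasing. With the theorem of Maxfield and Minc, this proves the corollary. ∎

### Proof (Theorem 2)

**Sufficiency of (3).** Write $\Sigma_{ij}=\langle s_i,s_j\rangle$ with unit vectors $s_i$. Let $c$ be the point of least norm in their convex hull, and let $e=c/|c|$. Then $\langle s_i,e\rangle\ge|c|\ge(1+b^2)^{-1/2}$. Hence $s_i=\lambda_i(e+v_i)$, with $\lambda_i>0$, $v_i\perp e$ and $|v_i|\le b$.

Let $\mathcal P=\{x\perp e:\ |\langle v_i,x\rangle|\le\sqrt{1-\alpha}\text{ for all }i\}$. If $g$ is a centred Gaussian vector in $e^\perp$ with covariance $R\preceq I$, then
$$P(g\notin\mathcal P)\le2d\,e^{-(1-\alpha)/(2b^2)}=\alpha^2/3.$$
The Cauchy–Schwarz inequality gives $E[gg^\top1_{g\notin\mathcal P}]\preceq\alpha I$.

Starting from $R_0=I$, take $g_j\sim\mathcal N(0,R_j)$ and $R_{j+1}=\alpha^{-1}E[g_jg_j^\top1_{g_j\notin\mathcal P}]$. Every $R_j$ satisfies $R_j\preceq I$, and telescoping gives
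$$I=\sum_{j\ge0}\alpha^jE[g_jg_j^\top1_{g_j\in\mathcal P}].$$
Draw an independent index $J$ with $P(J=j)=(1-\alpha)\alpha^j$, and set $\xi=(1-\alpha)^{-1/2}g_J1_{g_J\in\mathcal P}$. This vector has mean zero and identity covariance. The variables $\lambda_i(1+\langle v_i,\xi\rangle)$ are nonnegative and have second moment matrix $\Sigma$. So $\Sigma$ is completely positive.

Taking $\alpha=1/\log d$ gives $\delta_d\ge(1-o(1))/(2\log d)$.

**Sharpness.** Fix $\eta\in(0,1)$. Put $n=\lceil\log^2d\rceil$ and $t=\sqrt{2(1-\eta)\log d}$, and draw independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^n$. With probability tending to one,
$$\max_{i,j}\big|\langle g_i,g_j\rangle/n-1_{i=j}\big|=o(1),\qquad\min_i\langle g_i,x\rangle\le-(t-1)|x|\quad\text{for all }x.\tag{9}$$

The first assertion follows from Bernstein's inequality and a union bound. For the second, take a $1/n$-net of the sphere with at most $(3n)^n$ points. The probability that some point $x$ of the net has $\min_i\langle g_i,x\rangle>-t$ is at most $(3n)^ne^{-d\Phi(-t)}$. This tends to zero, since $d\Phi(-t)=d^{\eta+o(1)}$. The bound $|g_i|\le2\sqrt n$ extends the estimate to the whole sphere.

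Fix vectors satisfying (9), and let $A$ have rows $\big(1,\ g_i/((t-2)\sqrt n)\big)$. By (9), $A$ is injective. Suppose that $AA^\top=\sum_kb_kb_k^\top$ with nonnegative $b_k$. Each $b_k$ lies in the range of $A$, say $b_k=A(a_k,x_k)$, and $\sum_k(a_k,x_k)(a_k,x_k)^\top=I_{n+1}$. Nonnegativity and (9) give
$$1=\sum_ka_k^2\ge\frac{(t-1)^2}{(t-2)^2n}\sum_k|x_k|^2=\frac{(t-1)^2}{(t-2)^2},$$
a contradiction.

All correlations of $AA^\top$ are at least $1-(1+o(1))/t^2$. By Theorem 1, $\delta_d\le(1+o(1))/t^2$, and $\eta$ is arbitrary. Adding a small multiple of the identity makes these examples nonsingular. ∎

### Proof (Proposition 1)

It suffices to consider $T(V)\sim\mathcal N(0,\Sigma)$ with $m$ finite. By (1), each edge has a variable that is active for both its ends. By Lemma 2(c), the components for which a given variable is active form a clique, and a clique contains at most one edge. Thus $m\ge e$. Lemma 2(b) gives $m\ge d$.

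A completely positive matrix with a connected triangle-free graph has cp-rank $e$ if the graph is not a tree, and cp-rank equal to its rank otherwise (Drew et al. 1994, Berman and Shaked-Monderer 2003). Formula (8) then gives both assertions. ∎

### Proof (Theorem 3)

The upper bounds follow from Theorem 1 and Corollary 1, and $\ell_d\ge d$ from Lemma 2(b). For the bound $\lfloor d^2/4\rfloor$, apply Proposition 1 to $I+\sum_{ij\text{ edge}}(e_i+e_j)(e_i+e_j)^\top$ on a balanced complete bipartite graph.

For the last bound, assume $d\ge4$ and put $s=\lfloor\sqrt d\rfloor$. Divide $s^2$ coordinates into $s$ groups of size $s$. For $\pi\in\{1,\dots,s\}^s$, let $v_\pi$ be the indicator vector that selects coordinate $\pi_j$ in each group $j$.

The dimension $D$ of the span of the matrices $v_\pi v_\pi^\top$ equals the dimension of the space of functions $\pi\mapsto v_\pi^\top Cv_\pi$, with $C$ symmetric. That space is spanned by the functions of at most two entries of $\pi$. Therefore
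$$D=1+s(s-1)+\binom s2(s-1)^2\ge\frac{(\sqrt d-2)^4}2\ge\frac{d^2}2-4d^{3/2}.$$
A finite union of proper subspaces has empty interior. So some $\Sigma=\sum_\pi\lambda_\pi v_\pi v_\pi^\top$, with all $\lambda_\pi>0$, is not a linear combination of fewer than $D$ of these matrices.

Suppose that $T(V)\sim\mathcal N(0,\Sigma)$ with $m$ finite. Components in the same group are uncorrelated, so variable $k$ is active for at most one of them. The group sums of $T(V)$ are almost surely equal, hence so are those of $I_k$. It follows that $I_k$ lies almost surely on one fixed ray $\mathbb R_+v_{\pi(k)}$. By (1), $\Sigma$ is a combination of at most $m$ of the matrices, so $m\ge D$.

By Lemma 2(a), the same bound holds for the nonsingular completely positive matrix $\Sigma+\delta I$ when $\delta>0$ is small. Appending $d-s^2$ independent components completes the proof. ∎

### Proof (Theorem 4)

Take $r,n,M$ from Proposition 2, with $\varepsilon$ small.

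**Step 1: the latent variables.** Form a graph of $n+1$ disjoint four-cycles, indexed by $g\in\{-1,1\}^r\cup\{0\}$. It has $m=4(n+1)$ edges. Give the edges of cycle $g$, in cyclic order, independent standard Gaussian variables $z_{g1},\dots,z_{g4}$. Let $a_k$ be the indicator vector of the two ends of edge $k$, and set
$$t=\sum_kz_ka_k,\qquad\zeta_g=\tfrac12(z_{g1}-z_{g2}+z_{g3}-z_{g4}),\qquad\zeta=(\zeta_g)_{g\ne0}.$$
The Gaussian vectors $t,\zeta_0,\zeta$ are independent, and together they determine $z$.

For $\omega>0$, let $\psi$ be a periodic function such that $1+\psi'$ is the density of $\omega\zeta_0/2$ modulo one. Explicitly,
$$\psi'(y)=2\sum_{j\ge1}e^{-\pi^2j^2\omega^2/2}\cos(2\pi jy).$$
Then $\omega\zeta_0/2+\psi(\omega\zeta_0/2)$ is uniform modulo one. Since $z_{01}-\zeta_0/2$ is a linear function of $t$, the variable
$$\tau=\omega z_{01}+\psi(\omega\zeta_0/2)\pmod1$$
is uniform and independent of $(t,\zeta)$. Thus $W=(t,Y(\zeta,\tau))$ is Gaussian, with independent blocks.

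The difference quotients of $W$ in $z_k$ lie in $\{a_k\}\times P_k$, for the following polytopes.

- For $g\ne0$, take $P_{gj}=(-1)^{j-1}D_g'/2$. Here $D_g'\supset D_g$ is a polytope whose points have the form $\lambda u_g+e$, with $|\lambda-1|\le2\varepsilon$ and $|e|\le\varepsilon|u_g|/5$.
- For $j=2,3,4$, take $P_{0j}=[-\varepsilon,\varepsilon]^r$. This is valid once $\omega$ is large, because $Y$ is Lipschitz and $\omega\sup|\psi'|\to0$.
- With $\omega$ now fixed, take a sufficiently large cube for $P_{01}$.

Let $K$ be the convex cone generated by the sets $\{a_k\}\times P_k$. It is polyhedral and contains no line. Hence $K=\{y:Ly\in\mathbb R_+^q\}$ for an injective matrix $L$, and we can assume $q\ge m$ by repeating rows.

The Gaussian vector $LW$ is an increasing function of $z$. By compactness of the sets $\{a_k\}\times P_k$, all difference quotients of the sum of its components are at least some $c>0$.

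**Step 2: $\mathrm{cpr}(\mathrm{Cov}\,LW)>m$.** Suppose otherwise. The columns of a nonnegative factor lie in the range of $L$. So $\mathrm{Cov}\,W=\sum_jy_jy_j^\top$ with at most $m$ vectors $y_j\in K$.

The covariance $\sum_ka_ka_k^\top$ of $t$ vanishes at distinct nonadjacent vertices, and the graph has no triangle. Each $y_j$ is therefore a nonnegative multiple of a point of a single set $\{a_k\}\times P_k$. The same covariance equals $1$ on each of the $m$ edges. The $y_j$ must then be exactly $(a_k,b_k)$, one for each edge, with $b_k\in P_k$.

Since $\mathrm{Cov}(t,Y)=0$, the two vectors $b_k$ at each vertex sum to zero. Thus $b_{gj}=(-1)^{j-1}v_g/2$, where $v_g\in D_g'$ for $g\ne0$ and $v_0\in[-2\varepsilon,2\varepsilon]^r$. Consequently,
$$(I-\varepsilon Q)^{-1}=v_0v_0^\top+\sum_{g\ne0}v_gv_g^\top.$$
Take the trace against the orthogonal matrix $J=2Q-I$. Since $\langle u_g,Ju_g\rangle=0$ and $\sum_g|u_g|^2=r$, we obtain
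$$\frac{r\varepsilon}{2(1-\varepsilon)}\le\frac{2r\varepsilon}5+O(r\varepsilon^2).$$
This is false for small $\varepsilon$.

**Step 3: completion to a homeomorphism.** Given $(t,M)$, the variable $\zeta_0$ has density $\varphi(\zeta_0)\,w(\tau(t,\zeta_0)\mid M)$. Let $\Pi(\zeta_0;t,M)$ be its distribution function and put $\zeta_0'=\Phi^{-1}(\Pi)$. Then $\zeta_0'$ is standard Gaussian and independent of $(t,M)$.

We check that it is Lipschitz in $(\zeta_0,t,M)$. Let $c_0\in(0,1]$ be a lower bound for $w$. Then $\min(\Pi,1-\Pi)\ge c_0\Phi(-|\zeta_0|)$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. Hence $\varphi(\zeta_0')\ge c_0\varphi(\zeta_0)$.

The derivative of $\Pi$ in $\zeta_0$ is $O(\varphi(\zeta_0))$. Its Lipschitz constant in $(t,M)$ is $O(\Phi(-|\zeta_0|))=O(\varphi(\zeta_0))$, as one sees by integrating over the nearer tail and using Proposition 2(c). Dividing by $\varphi(\zeta_0')$ proves the claim.

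From any value of $(t,M,\zeta_0')$ we recover uniquely $\zeta_0$, then $\tau$, then $\zeta$, and finally $z$. Standardize this Gaussian vector linearly on its support. The result is a Lipschitz bijection of $\mathbb R^m$ that preserves $\mathcal N(0,I_m)$. It is a homeomorphism by invariance of domain, and $LW$ is a linear function of it.

**Step 4: equal dimensions.** Append $q-m$ independent copies of the vector $\sum_kz_ka_k$ associated with the complete bipartite graph $K_{2,3}$. Each copy has five components, six latent variables and cp-rank six.

The resulting increasing Gaussian vector $X^0$ has $d=6q-5m$ components and $d$ latent variables. The cp-rank is additive over diagonal blocks, so Step 2 gives $\mathrm{cpr}(\mathrm{Cov}\,X^0)>d$. By Step 3, $X^0=B\Gamma(z)$, where $B$ is a $d\times d$ matrix and $\Gamma$ is a Lipschitz homeomorphism preserving $\mathcal N(0,I_d)$. After reducing $c$ if necessary, all difference quotients of $\sum_iX_i^0$ are at least $c$.

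Finally, let
$$B'=B+\delta\,\mathbf 1\mathbf 1^\top B+\delta'I,\qquad0<\delta'\le\delta c/\mathrm{Lip}(\Gamma),$$
with $\delta'$ chosen so that $B'$ is invertible. Then $B'\Gamma$ is an increasing Lipschitz homeomorphism that maps $\mathcal N(0,I)$ to $\mathcal N(0,B'B'^\top)$. Since $\{\mathrm{cpr}\le d\}$ is closed, $\mathrm{cpr}(B'B'^\top)>d$ for small $\delta$. ∎

## References

Ben Rached N, MacKinlay D, Botev Z, Tempone R, Alouini MS (2019) A universal splitting estimator for the performance evaluation of wireless communications systems. arXiv:1908.10616

Berman A, Shaked-Monderer N (2003) *Completely Positive Matrices*. World Scientific

Bomze IM, Schachinger W, Ullrich R (2015) New lower bounds and asymptotics for the cp-rank. SIAM J Matrix Anal Appl 36

Bousquet N (2010) Bounding and estimating an exceedance probability in output from monotonous computer codes. arXiv:1012.1042. Revised version: Ann Fac Sci Toulouse Math 21 (2012), 557–591

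Caffarelli LA (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm Math Phys 214

de Rocquigny E (2009) Structural reliability under monotony: properties of FORM, simulation or response surface methods and a new class of monotonous reliability methods (MRM). Struct Saf 31

Dickinson PJC, Gijben L (2014) On the computational complexity of membership problems for the completely positive cone and its dual. Comput Optim Appl 57

Drew JH, Johnson CR, Loewy R (1994) Completely positive matrices associated with M-matrices. Linear Multilinear Algebra 37

Esary JD, Proschan F, Walkup DW (1967) Association of random variables, with applications. Ann Math Statist 38

Gladkov N (2024) A strong FKG inequality for multiple events. Bull London Math Soc 56

Gladkov N, Zimin A. On Harris–Kleitman type inequalities. Unpublished manuscript, cited from memory

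Harris TE (1960) A lower bound for the critical probability in a certain percolation process. Proc Cambridge Philos Soc 56

Kahn J (2022) A note on positive association. arXiv:2210.08653

Maxfield JE, Minc H (1962) On the matrix equation X′X = A. Proc Edinburgh Math Soc 13

McKay MD, Beckman RJ, Conover WJ (1979) A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. Technometrics 21

McShane EJ (1934) Extension of range of functions. Bull Amer Math Soc 40

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. Canad J Math 17

Pitt LD (1982) Positively correlated normal variables are associated. Ann Probab 10
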